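# Sliced MMD with Riesz Kernels: Short Proofs by Gaussian Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

Hertrich, Wald, Altekrüger and Hagemann proved that the maximum mean discrepancy (MMD) with a Riesz kernel $-\|x-y\|^r$, $r\in(0,2)$, equals its sliced version up to an explicit constant. For $r=1$, they deduced a two-sided comparison with the Wasserstein-1 distance. We give simpler proofs of both results. For the slicing identity, we evaluate the sliced kernel at a Gaussian point, so that neither spherical nor polar coordinates are needed. For the comparison, we integrate one elementary smoothing estimate over all Gaussian bandwidths. This avoids Fourier analysis, reproducing kernel Hilbert spaces and Bonnotte's inequality, and it gives a better exponent. We also correct a factor 2 in the original statement.

## 1 Introduction

Slicing compares two high-dimensional probability measures through their one-dimensional projections. Applied to an MMD, it produces another MMD, in general with a different kernel (Kolouri et al., 2020). The main theorem of Hertrich et al. (2024) says that Riesz kernels are reproduced up to a known factor. Their MMD, the energy distance (Székely & Rizzo, 2013), can therefore be computed on lines. The same paper derives from this a comparison with the Wasserstein-1 distance $\mathcal W_1$ and an error bound for sliced gradients.

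**Contributions.** We prove the main theorem and these two consequences from textbook facts.

- *Slicing identity (Theorem 1).* The original proof parametrizes the sphere and uses its surface element, its area and two beta function identities. The shortest alternative known to us uses the polar decomposition of a Gaussian vector into independent length and direction. Our proof needs none of these. It computes one expectation in two orders.
- *Wasserstein comparison (Theorem 2).* The original proof uses RKHS duality, the Fourier representation of the MMD, the Cramér distance, Theorem 1 and an inequality of Bonnotte (2013), which carries the main difficulty. Our proof consists of one identity and one Cauchy–Schwarz estimate for the upper bound on $\mathcal W_1$, and the triangle inequality for the lower bound. It improves the exponent from $\frac1{d+1}$ to $\frac2{d+3}$.
- *Gradient error (Theorem 4).* A standard variance computation replaces the vector Bernstein inequality.

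As a supplement, Theorem 3 shows that a few more lines yield the optimal exponent $\frac2{d+1}$.

**Related Work.** Computing spherical moments from Gaussian integrals in polar coordinates is classical, see Folland (2001). Nadjahi et al. (2021, Prop. 1) compare Gaussian and spherical slicing for Wasserstein distances. Our proof of Theorem 1 is a variant of this Gaussian method.

Further upper bounds on $\mathcal W_1$ by the energy distance are due to Modeste & Dombry (2024) and Auricchio et al. (2025), who work with Fourier representations. See also Letrouit & Mérigot (2026, Thm. 1.11). The argument closest to ours is that of Vayer & Gribonval (2023). They smooth both measures at one scale and read the $L^2$ distance of the results as an MMD, but their assumptions exclude Riesz kernels. We combine this idea with the representation of the distance as a mixture of Gaussians due to Schoenberg (1938). Truncated Lipschitz test functions were used for the Coulomb kernel by Chafaï et al. (2018).

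The bound $\mathcal D_K^2\le\mathcal W_1$ is known, see Colasanto et al. (2026, Thm. 4.1) for compact supports, and we regard its one-line proof as folklore. The summation over scales in Theorem 3 is a standard device. Zighem (2026) develops a general form of it, which offers another route to that exponent.

**Outline of the Paper.** Section 2 states the slicing identity and the Wasserstein bounds. Section 3 treats gradients, and Section 4 concludes. All proofs are in the appendices.

## 2 Sliced MMD and Wasserstein Bounds for Riesz Kernels

We write $\mathcal P_r(\mathbb R^d)$ for the probability measures with finite $r$-th moment. With the normalization of Hertrich et al. (2024), the squared MMD is
$$
\mathcal D_K^2(\mu,\nu):=\frac12\iint K(x,y)\,\mathrm d\sigma(x)\,\mathrm d\sigma(y),\qquad \sigma:=\mu-\nu .
$$
Let $\xi$ be uniformly distributed on $\mathbb S^{d-1}$ and $P_\xi(x):=\langle\xi,x\rangle$. For a kernel $\mathrm k$ on $\mathbb R$, the squared sliced MMD is
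$$
\mathcal{SD}_{\mathrm k}^2(\mu,\nu):=\mathbb E_\xi\big[\mathcal D_{\mathrm k}^2({P_\xi}_\#\mu,{P_\xi}_\#\nu)\big].
$$
The main theorem reads as follows.

**Theorem 1 (Slicing Identity; Hertrich et al., 2024, Thm. 1).** *Let $d\ge1$, $r\in(0,2)$ and $\mathrm k(x,y):=-|x-y|^r$. All $\mu,\nu\in\mathcal P_r(\mathbb R^d)$ satisfy $\mathcal{SD}_{\mathrm k}^2(\mu,\nu)=\mathcal D_{\mathrm K}^2(\mu,\nu)$, where*
$$
\mathrm K(x,y):=-c_{d,r}^{-1}\|x-y\|^r,\qquad 
c_{d,r}:=\frac{\sqrt\pi\,\Gamma(\frac{d+r}2)}{\Gamma(\frac d2)\Gamma(\frac{r+1}2)} .
$$

We prove it in Appendix A. Next, let $\Pi(\mu,\nu)$ be the set of couplings of $\mu,\nu\in\mathcal P_1(\mathbb R^d)$. The Kantorovich–Rubinstein duality (Villani, 2009, Remark 6.5) states that
$$
\mathcal W_1(\mu,\nu):=\inf_{\pi\in\Pi(\mu,\nu)}\int\|x-y\|\,\mathrm d\pi(x,y)=\sup_{f\text{ 1-Lipschitz}}\int f\,\mathrm d\sigma. \tag{1}
$$

**Theorem 2 (Comparison of $\mathcal D_K$ and $\mathcal W_1$).** *Let $d\geq 1$, $K(x,y):=-\|x-y\|$ and $\mu,\nu\in\mathcal P_1(\mathbb R^d)$. Then*
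$$
\mathcal D_K^2(\mu,\nu)\le\mathcal W_1(\mu,\nu). \tag{2}
$$
*There are constants $A_d,C_d$, depending only on $d$, such that for $\mu,\nu$ supported in the ball $B_R(0)$,*
$$
\mathcal W_1(\mu,\nu)^{d+3}\le A_d\,R^{d+2}\,\mathcal D_K^2(\mu,\nu), \tag{3}
$$
*and in particular*
$$
\mathcal W_1(\mu,\nu)\le C_d\,R^{\frac{2d+1}{2d+2}}\,\mathcal D_K(\mu,\nu)^{\frac1{d+1}}. \tag{4}
$$

The proof is in Appendix B. Inequality (4) is the upper bound of Hertrich et al. (2024, Thm. 2).

**Remark (The Constant in the Lower Bound).** The lower bound is printed there as $2\mathcal D_K^2\le\mathcal W_1$. With the above normalization, the factor 2 is incorrect, since
$$
\mathcal D_K^2(\delta_x,\delta_y)=\|x-y\|=\mathcal W_1(\delta_x,\delta_y).
$$
The same example shows that the constant in (2) is optimal.

Hertrich et al. (2024) also suggest that the exponent in (4) cannot exceed $1/d$. The following supplement, proved in Appendix C, shows that it can. It is not used elsewhere.

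**Theorem 3 (Optimal Exponent).** *Let $d\ge2$ and $K(x,y):=-\|x-y\|$. There is a constant $C_d'$ such that all probability measures $\mu,\nu$ supported in $B_R(0)$ satisfy*
$$
\mathcal W_1(\mu,\nu)\le C_d'\,R^{\frac d{d+1}}\,\mathcal D_K(\mu,\nu)^{\frac2{d+1}} .
$$
*For fixed $R$, no such bound holds with a larger exponent of $\mathcal D_K$.*

## 3 Stochastic Gradients of Sliced MMD

For points $\boldsymbol x=(x_1,\dots,x_N)$ and $\boldsymbol y=(y_1,\dots,y_M)$ in $\mathbb R^d$, the MMD particle flow is driven by
$$
F_d(\boldsymbol x|\boldsymbol y):=-\frac1{2N^2}\sum_{i,j=1}^N\|x_i-x_j\|+\frac1{MN}\sum_{i=1}^N\sum_{j=1}^M\|x_i-y_j\| .
$$
When differentiating in $\boldsymbol x$, we omit summands whose two points coincide. Put $c_d:=c_{d,1}$ and
$$
Z(\xi):=c_d\,\big(\partial_iF_1(P_\xi\boldsymbol x|P_\xi\boldsymbol y)\,\xi\big)_{i=1}^N\in\mathbb R^{Nd},
$$
where $P_\xi$ acts on each point. The sliced estimator is $\tilde\nabla_PF_d:=\frac1P\sum_{p=1}^PZ(\xi_p)$ with independent uniform directions $\xi_p$. Appendix D proves the rate $O(\sqrt{d/P})$ of Hertrich et al. (2024, Thm. 4) in the following form.

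**Theorem 4 (Error of Sliced Gradients).** *For all $\boldsymbol x$, $\boldsymbol y$ and $P\geq 1$,*
$$
\mathbb E\,\big\|\tilde\nabla_PF_d(\boldsymbol x|\boldsymbol y)-\nabla F_d(\boldsymbol x|\boldsymbol y)\big\|\le\sqrt{\frac{2\pi d}{NP}} .
$$

## 4 Conclusions

**Discussion.** The slicing constant is a ratio of two Gaussian moments, because all unit projections of a standard Gaussian vector have the same law. The Wasserstein bound holds because two measures at distance $\mathcal W_1$ remain separated under smoothing up to a bandwidth of order $\mathcal W_1$, while the energy distance adds up the contributions of all bandwidths.

**Limitations.** For Theorem 1, the gain over the classical Gaussian computation is a single step, the polar decomposition. The double averaging that removes it may well be folklore, and we claim no priority for it. The larger simplification is in Theorem 2. We did not optimize the constants $A_d$, $C_d$ and $C_d'$.

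**Outlook.** The kernel enters the proof of (3) only through its representation as a mixture of Gaussians. It is therefore natural to try the same argument for other such mixtures, for example Laplacian and Matérn kernels.

## A Proof of Theorem 1

By homogeneity and the orthogonal invariance of $\xi$, there is a constant $a$ such that
$$
\mathbb E_\xi|\langle\xi,z\rangle|^r=a\,\|z\|^r\qquad\text{for all }z\in\mathbb R^d. \tag{5}
$$
Insert a vector $z=G\sim\mathcal N(0,I_d)$ independent of $\xi$, and take expectations. For every fixed $\xi$, the variable $\langle\xi,G\rangle$ is standard normal. Hence Tonelli's theorem gives
$$
\mathbb E|G_1|^r=a\,\mathbb E\|G\|^r. \tag{6}
$$
These two expectations are the moments of order $r/2$ of the $\chi^2_n$ distribution for $n=1$ and $n=d$, namely
$$
\int_0^\infty t^{r/2}\,\frac{t^{n/2-1}e^{-t/2}}{2^{n/2}\Gamma(\frac n2)}\,\mathrm dt=2^{r/2}\,\frac{\Gamma(\frac{n+r}2)}{\Gamma(\frac n2)} .
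$$
Thus $a=c_{d,r}^{-1}$. The claim follows by integrating (5) at $z=x-y$ against $-\frac12\,\mathrm d\sigma(x)\,\mathrm d\sigma(y)$. Fubini's theorem applies since $|\langle\xi,x-y\rangle|^r\le2^r(\|x\|^r+\|y\|^r)$. $\square$

## B Proof of Theorem 2

We abbreviate $D:=\mathcal D_K(\mu,\nu)$ and $W:=\mathcal W_1(\mu,\nu)$, and write $\|\cdot\|_2$ for the norm of $L^2(\mathbb R^d)$.

**1. Lower bound.** Let $(X,Y)$ and $(X',Y')$ be independent with law $\pi\in\Pi(\mu,\nu)$. By the triangle inequality,
$$
2D^2=\mathbb E\big[\|X-Y'\|-\|X-X'\|\big]+\mathbb E\big[\|Y-X'\|-\|Y-Y'\|\big]\le2\,\mathbb E\|X'-Y'\| .
$$
Taking the infimum over $\pi$ gives (2).

**2. The MMD as an integral over bandwidths.** Let $\gamma_s$ be the density of $\mathcal N(0,s^2I_d)$ and $u_s:=\gamma_s*\sigma$. Since $\gamma_s*\gamma_s=\gamma_{\sqrt2s}$ and $\sigma$ has total mass zero,
$$
(4\pi s^2)^{d/2}\|u_s\|_2^2=-\iint\Big(1-e^{-\|x-y\|^2/(4s^2)}\Big)\,\mathrm d\sigma(x)\,\mathrm d\sigma(y).
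$$
For $t>0$, the substitution $s=t/(2v)$ and integration by parts give
$$
\int_0^\infty\big(1-e^{-t^2/(4s^2)}\big)\,\mathrm ds=\frac t2\int_0^\infty\frac{1-e^{-v^2}}{v^2}\,\mathrm dv=\frac{\sqrt\pi}2\,t .
$$
The integrand is nonnegative and $\mu,\nu$ have first moments, so Fubini's theorem yields
$$
\int_0^\infty(4\pi s^2)^{d/2}\|u_s\|_2^2\,\mathrm ds=\sqrt\pi\,D^2. \tag{7}
$$

**3. Upper bound.** Let $\mu,\nu$ be supported in $B_R(0)$, and put $h(x):=\max(2R-\|x\|,0)$. By scaling, $\|h\|_2^2=b_dR^{d+2}$, where $b_d$ depends only on $d$.

In (1), it suffices to consider functions with $|f|\le h$. Indeed, we may assume $f(0)=0$, and then $\max(-h,\min(f,h))$ is 1-Lipschitz and equals $f$ on $B_R(0)$.

Every 1-Lipschitz function satisfies $|f-\gamma_s*f|\le s\,\mathbb E\|G\|\le\sqrt d\,s$, where $G\sim\mathcal N(0,I_d)$. If also $|f|\le h$, the Cauchy–Schwarz inequality gives
$$
\int f\,\mathrm d\sigma\le2\sqrt d\,s+\int f\,u_s\,\mathrm dx\le2\sqrt d\,s+\|h\|_2\|u_s\|_2. \tag{8}
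$$
Taking the supremum over $f$, we obtain $\|h\|_2\|u_s\|_2\ge W/2$ whenever $0<s\le W/(4\sqrt d)$. Restricting (7) to these $s$ yields
$$
\sqrt\pi\,D^2\ge\frac{W^2}{4b_dR^{d+2}}\cdot\frac{(4\pi)^{d/2}}{d+1}\Big(\frac W{4\sqrt d}\Big)^{d+1},
$$
which is (3). Finally, $W\le2R$ and (3) imply $W^{2d+2}\le2^{d-1}A_dR^{2d+1}D^2$, which is (4). $\square$

## C Proof of Theorem 3

We keep the notation of Appendix B and write $\lesssim$ for inequalities up to a factor depending only on $d$. Both $W$ and $D^2$ scale linearly under dilations, so we may assume $R=1$. By (3), we may also assume $D>0$.

**Inequality.** Convolution with a probability density does not increase the $L^2$ norm, so $\|u_s\|_2$ is nonincreasing in $s$. Restricting (7) to $(0,s)$ therefore gives $\|u_s\|_2\lesssim D\,s^{-(d+1)/2}$.

Let $f$ be 1-Lipschitz with $|f|\le h$. The function $f-f(\cdot-z)$ is bounded by $\|z\|$ and vanishes outside two balls of radius 2. Averaging over $z\sim\gamma_s$ gives $\|f-\gamma_s*f\|_2\lesssim s$. Consequently,
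$$
\Big|\int f\,(u_s-u_{\sqrt2s})\,\mathrm dx\Big|=\Big|\int(f-\gamma_s*f)\,u_s\,\mathrm dx\Big|\lesssim D\,s^{-(d-1)/2}.
$$
We sum over the bandwidths $2^{j/2}s$, $j\ge0$. The geometric series converges since $d\ge2$, and $\|u_t\|_2\to0$ as $t\to\infty$. Hence $|\int f u_s\,\mathrm dx|\lesssim D\,s^{-(d-1)/2}$. The first inequality in (8) now gives
$$
W\lesssim s+D\,s^{-(d-1)/2},
$$
and we choose $s=D^{2/(d+1)}$.

**Optimality.** Let $\mu$ be uniform on $B_1(0)$. By Colasanto et al. (2026, Thm. 1.1(ii), with $q=1$ and $\beta=d$), for all large $N$ there is an $N$-point empirical measure $\nu_N$ on this ball with
$$
\mathcal D_K(\mu,\nu_N)\lesssim N^{-\frac{d+1}{2d}}.
$$
The balls of radius $(2N)^{-1/d}$ around its atoms have total $\mu$-mass at most $\frac12$. Thus $\mathcal W_1(\mu,\nu_N)\ge\frac12(2N)^{-1/d}$. Letting $N\to\infty$ excludes every exponent larger than $\frac2{d+1}$. $\square$

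## D Proof of Theorem 4

By (5), each summand of $F_d(\boldsymbol x|\boldsymbol y)$ is $c_d$ times the expectation of the corresponding summand of $F_1(P_\xi\boldsymbol x|P_\xi\boldsymbol y)$. These summands are Lipschitz uniformly in $\xi$, and distinct points almost surely have distinct projections. Dominated convergence therefore gives $\mathbb EZ=\nabla F_d(\boldsymbol x|\boldsymbol y)$.

Each of the two sums in $F_1$ contributes at most $1/N$ to $|\partial_iF_1|$, so $\|Z\|^2\le4c_d^2/N$. By (6), we have $c_d=\mathbb E\|G\|/\mathbb E|G_1|\le\sqrt{\pi d/2}$. Independence of the directions yields
$$
\mathbb E\big\|\tilde\nabla_PF_d-\nabla F_d\big\|^2=\frac{\mathbb E\|Z-\mathbb EZ\|^2}P\le\frac{4c_d^2}{NP}\le\frac{2\pi d}{NP},
$$
and Jensen's inequality completes the proof. $\square$
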